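# A Short Proof of Leader–Follower Separation in Semi-Autonomous Networks, with an Explicit Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the separation theorem of Matmon and Zelazo for the Fiedler vector of a grounded Laplacian. The theorem concerns connected graphs whose leaders are pairwise nonadjacent and have a positive margin $\epsilon$. It asserts that leader and follower entries separate when the minimum follower–follower degree $\delta$ is "sufficiently large". We give a short, elementary proof with an explicit threshold: for $r$ leaders and $n_f$ followers, it suffices that $\delta\ge\lfloor n_f/2\rfloor$ and $\delta>8r/\epsilon$. The argument sums the eigenvector equation over level sets and compares each follower with a median. We also show that the dependence on $n_f$, which the original statement does not mention, is unavoidable. With eight leaders of degree one, separation can fail at $\delta=\lfloor n_f/2\rfloor-1$ for every $n_f\ge16$.

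## I. INTRODUCTION

In a semi-autonomous consensus network, a few agents, the *leaders*, receive external commands, and the *followers* respond only to their neighbors. An observer who does not know the graph may wish to find the leaders from the motion of the agents. For constant commands and generic initial conditions, the late-time velocity ratios, or *relative tempos* [2], reveal the lowest eigenvector of a grounded Laplacian. The question is then whether this vector distinguishes leaders from followers.

Earlier work on this eigenvector includes estimates of the ratio between its extreme entries, by Pirani and Sundaram [3] and by Diaconis and Miclo [4]. Such estimates treat all nodes together. Matmon and Zelazo [1] proposed a finer picture, in which the follower entries are nearly equal and each leader lies below them by a factor determined by its degree and the eigenvalue. Their main result [1, Theorem 1] asserts the resulting separation when the minimum follower–follower degree is sufficiently large.

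The argument in [1], the only one we know of, introduces a semi-normalized adjacency matrix and a sequence of increasingly dense graphs. It shows that a candidate vector satisfies the eigenvector equation up to a vanishing entrywise error, and infers that the candidate approaches the true eigenvector. This inference needs an additional hypothesis, as Section V shows.

The main contribution of this paper is a direct proof that needs no auxiliary matrix, graph sequence or limit. We keep the conclusion of [1, Theorem 1] and its first three hypotheses: connectivity, nonadjacent leaders and a positive margin $\epsilon$. We quantify its fourth hypothesis, "sufficiently large", as
$$\delta\ge\lfloor n_f/2\rfloor\quad\text{and}\quad\delta>8r/\epsilon .$$
If that phrase is instead read as a threshold independent of the number of followers, the theorem is false. We give a counterexample, which also shows that $\lfloor n_f/2\rfloor$ cannot be lowered by one.

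The ingredients have classical precedents. The predicted leader values are from [1]. Summing the eigenvector equation, the test-vector bounds on the eigenvalue, and the use of two cliques as an obstruction appear in [3]. The counting step for minimum degree at least half the order is the one behind Chartrand's theorem on edge connectivity [5]. Chandra et al. [6] found the same threshold for effective resistances to be $O(1/\delta)$, and our Lemma 2 is an eigenvector counterpart of their bound. Splitting at a median is familiar from proofs of Cheeger's inequality [7]. Our proofs use none of these results.

Section II fixes the model. Section III proves the separation theorem, and Section IV applies the same estimates to leader identification. Section V contains the counterexample and a numerical example, and Section VI concludes.

*Notations.* Graphs are finite, simple and undirected. We write $i\sim k$ for adjacency, $\deg(i)$ for the degree, and $L(\mathcal G)$ for the Laplacian of $\mathcal G$. An edge *leaves* a node set $S$ if exactly one of its ends is in $S$. For real $t$, let $t^+=\max\{t,0\}$.

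## II. PROBLEM STATEMENT

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n$ nodes, partitioned into a set $\mathcal V_\ell$ of $r\ge1$ leaders and a set $\mathcal V_f$ of $n_f\ge1$ followers. Let $P$ be the diagonal matrix with $P_{ii}=1$ for leaders and $P_{ii}=0$ for followers. Under a constant input $u$, the network evolves as
$$\dot x=-\bar Lx+Pu,\qquad \bar L=L(\mathcal G)+P .$$

Let $\lambda$ be the smallest eigenvalue of the *grounded Laplacian* $\bar L$, which is positive definite. By the Perron–Frobenius theorem [8], $\lambda$ is simple and has a positive eigenvector $v$, called the *Fiedler vector* in [1]. We scale it so that $\max_i v_i=1$. Row $i$ of $\bar Lv=\lambda v$ reads
$$\sum_{k\sim i}(v_i-v_k)+P_{ii}v_i=\lambda v_i. \tag{1}$$
The Rayleigh quotient of the all-ones vector gives
$$0<\lambda\le r/n<1. \tag{2}$$

Let $\delta$ be the minimum degree of the subgraph induced by the followers. For a leader $j$, and for a vector $z$ with an entry for each leader, set
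$$\phi(j)=\frac{\deg(j)}{\deg(j)+1-\lambda}\in(0,1),\qquad 
\Delta(z)=\max_{j\in\mathcal V_\ell}\ \min_{k\in\mathcal V_\ell\setminus\{j\}}|z_j-z_k|,$$
with $\Delta=0$ when $r=1$. The formulas printed in [1] do not exclude $k=j$, and taken literally they give $\Delta\equiv0$. Lemma 1, Theorem 1 and Proposition 1 below hold under either convention, with the same proofs.

The *margin* is
$$\epsilon=1-\max_{j\in\mathcal V_\ell}\phi(j)-\Delta(\phi).$$
We seek conditions for the separation inequality of [1],
$$\min_{i\in\mathcal V_f}v_i-\max_{j\in\mathcal V_\ell}v_j>\Delta(v). \tag{3}$$

## III. SEPARATION OF LEADERS AND FOLLOWERS

The proof turns on a single quantity,
$$\eta=1-\min_{i\in\mathcal V_f}v_i .$$
We first show that (3) holds as soon as $2\eta<\epsilon$.

**Lemma 1.** *Suppose that no two leaders are adjacent. Then every leader $j$ satisfies*
$$\phi(j)-\eta\le v_j\le\phi(j). \tag{4}$$
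*The largest entry of $v$ belongs to a follower, and*
$$\min_{i\in\mathcal V_f}v_i-\max_{j\in\mathcal V_\ell}v_j-\Delta(v)\ge\epsilon-2\eta. \tag{5}$$

*Proof.* By (1), $v_j$ equals $\phi(j)$ times the average of $v$ over the neighbors of $j$. These neighbors are followers, so the average lies in $[1-\eta,1]$. Since $0<\phi(j)<1$, we obtain (4) and $v_j<1$.

By (4), $|v_j-v_k|\le|\phi(j)-\phi(k)|+\eta$ for all leaders $j,k$, so $\Delta(v)\le\Delta(\phi)+\eta$. The left side of (5) is therefore at least $(1-\eta)-\max_j\phi(j)-\Delta(\phi)-\eta=\epsilon-2\eta$. ∎

It remains to show that the follower entries are close to one another.

**Lemma 2.** *If $\delta\ge\lfloor n_f/2\rfloor$ and $\delta\ge1$, then any two follower entries of $v$ differ by at most $4r/\delta$.*

*Proof.* Let $S$ be a level set, $\{i\in\mathcal V: v_i>t\}$ or $\{i\in\mathcal V: v_i\ge t\}$, and sum (1) over $i\in S$. Edges inside $S$ cancel, and each edge leaving $S$ has its larger entry in $S$. Hence, by (2),
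$$\sum_{\{i,k\}\text{ leaving }S}|v_i-v_k|\le\lambda\sum_{i\in S}v_i\le\lambda n\le r. \tag{6}$$

Let $c$ be a median of the follower entries, so that at most $\lfloor n_f/2\rfloor\le\delta$ of them lie strictly on each side of $c$. A follower $k$ with $v_k>c$ then has at most $\delta-1$ follower neighbors above $c$, so it has a neighbor whose entry is at most $c$. That edge leaves $\{v>c\}$ and contributes at least $v_k-c$ to (6). Different followers $k$ give different edges, so
$$\sum_{k\in\mathcal V_f}(v_k-c)^+\le r .$$

Now fix a follower $i$. Applying (6) to $\{v\ge v_i\}$ gives
$$\sum_{k\sim i}(v_i-v_k)^+\le r .$$
Summing $v_i-c\le(v_i-v_k)^++(v_k-c)^+$ over $\delta$ follower neighbors $k$ of $i$ yields $\delta(v_i-c)\le2r$.

The level sets of $-v$ are the complements of those of $v$, so (6) holds for them too. The same argument, applied to $-v$ and $-c$, gives $\delta(c-v_i)\le2r$. Thus every follower entry is within $2r/\delta$ of $c$. ∎

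Together, the two lemmas give the separation theorem.

**Theorem 1.** *Let $\mathcal G$ have $r\ge1$ leaders and $n_f\ge1$ followers. Suppose that*

- *i) $\mathcal G$ is connected;*
- *ii) no two leaders are adjacent;*
- *iii) $\epsilon>0$;*
- *iv) $\delta$ is sufficiently large, namely $\delta\ge\lfloor n_f/2\rfloor$ and $\delta>8r/\epsilon$.*

*Then the Fiedler vector satisfies (3).*

*Proof.* By Lemma 1, some follower has entry $1$. Lemma 2 then gives $\eta\le4r/\delta<\epsilon/2$, so the right side of (5) is positive. ∎

The proof is now complete. The following remarks describe the scope of condition iv).

*Remark 1 (Fixed leader degrees).* Put $s=1-\lambda$, $d_j=\deg(j)$ and $D=\max_{j\in\mathcal V_\ell}d_j$. Then
$$\epsilon=\frac{s}{D+s}\left(1-\max_j\min_{k\ne j}\frac{|d_j-d_k|\,(D+s)}{(d_j+s)(d_k+s)}\right),$$
where the max–min term is zero whenever $\Delta\equiv0$. Both factors are nondecreasing in $s$, so a positive margin cannot shrink when $\lambda$ decreases.

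The graph sequences of [1, Definition 1] have fixed leader degrees and $\delta\to\infty$, so $\lambda\to0$ by (2). If one member satisfies iii), then all sufficiently late members satisfy iii) and $\delta>8r/\epsilon$. The only further requirement on them is $\delta\ge\lfloor n_f/2\rfloor$.

*Remark 2 (The use of iv) in [1]).* Let $\bar v$ equal $1$ on followers and $\phi(j)$ on each leader $j$. The proof and the example in [1] use iv) only to require that a multiple of $v$ be entrywise within some $e<\epsilon/4$ of $\bar v$. Under i)–iii), this requirement gives
$$\eta\le1-\frac{1-e}{1+e}\le2e<\epsilon/2 .$$
So if it is taken as the meaning of iv), the theorem follows from Lemma 1 alone.

*Remark 3 (Sparser graphs).* Suppose that $n_f\ge2$ and that the Laplacian of the follower subgraph has second smallest eigenvalue $\mu>0$. Then iv) may be replaced by $\mu>4r/\epsilon$.

Indeed, (6) does not use the degree assumption. Apply it to $\{v>t\}$, keep only the edges between followers, and integrate over $t\in[1-\eta,1]$. This gives $\sum(v_i-v_k)^2\le r\eta$, where the sum runs over those edges. By the variational characterization of $\mu$, the sum is at least $\mu$ times the sum of squared deviations of the follower entries from their mean, hence at least $\mu\eta^2/2$. Thus $\eta\le2r/\mu<\epsilon/2$, and (5) applies. This is a followers-only analogue of [3, Lemma 1].

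## IV. A GUARANTEE FOR LEADER IDENTIFICATION

Algorithm 1 of [1] estimates $v$ from relative tempos, sorts its entries, and returns the nodes below the largest gap. For this rule the leader–follower gap must exceed every other gap, which is more than (3) asserts.

For example, attach nonadjacent leaders of degrees $1,1,9,9$ to a clique of followers. As the clique grows, Lemmas 1 and 2 show that the leader entries tend to $\frac12,\frac12,\frac9{10},\frac9{10}$ and the follower entries tend to $1$. Theorem 1 eventually applies, but the largest gap lies between leaders.

A stronger margin condition resolves this. Let $\Gamma(z)$ be the largest difference between consecutive leader entries of $z$ after sorting, with $\Gamma=0$ when $r=1$.

**Corollary 1.** *Assume i)–iv) with $\epsilon$ replaced by $\epsilon'=1-\max_j\phi(j)-\Gamma(\phi)$. Then the sorted Fiedler vector has a unique largest gap, and the nodes below it are exactly the leaders.*

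*Proof.* As in Theorem 1, $2\eta<\epsilon'$. Sorting preserves entrywise inequalities between lists, so (4) gives $\Gamma(v)\le\Gamma(\phi)+\eta$. Gaps between followers are at most $\eta$. The smallest follower entry exceeds the largest leader entry by at least
$$1-\eta-\max_j\phi(j)=\Gamma(\phi)+\epsilon'-\eta>\Gamma(\phi)+\eta. \qquad ∎$$

## V. EXAMPLES

We first show that a large minimum degree alone does not give separation, even when the follower subgraph is connected.

**Proposition 1.** *Let $8\le m\le m'$. Let the followers form disjoint cliques $A$ and $B$ of sizes $m$ and $m'$, joined by a single edge $\{a,b\}$ with $a\in A$ and $b\in B$. Attach seven leaders of degree one to $a$, and one leader $q$ of degree one to $b$. Then i)–iii) hold, with $\epsilon\ge7/16$ and $\delta=m-1$, but $v_q>v_a$. In particular, (3) fails.*

*Proof.* Conditions i) and ii) and the value of $\delta$ are immediate. The indicator vector of $B\cup\{q\}$ has Rayleigh quotient $2/(m'+1)$, so
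$$\lambda\le\frac2{m+1}\le\frac29 .$$
Every leader has $\phi=1/(2-\lambda)$. Hence $\Delta(\phi)=0$ and $\epsilon=(1-\lambda)/(2-\lambda)\ge7/16$.

Rescale $v$ so that $v_a=1$. By (1), each leader attached to $a$ has entry $1-\epsilon$. Let $X=\sum_{i\in A\setminus\{a\}}(v_i-1)$. Summing (1) over $A\setminus\{a\}$ gives $X=\lambda(X+m-1)$, so
$$X=(m-1)\frac{\lambda}{1-\lambda}\le2 .$$
Equation (1) at $a$ reads $(1-v_b)+7\epsilon-X=\lambda$. Since $7\epsilon>3$,
$$v_b=1+7\epsilon-X-\lambda>2-\lambda .$$
Finally, (1) at $q$ gives $v_q=v_b/(2-\lambda)>1=v_a$. ∎

Taking $m=m'\to\infty$ produces a graph sequence in the sense of [1, Definition 1], with margin bounded away from zero, along which (3) always fails. So no threshold depending only on the number of leaders, their degrees and a lower bound on the margin can serve in iv). Moreover, $v_b/v_a>16/9$ throughout the sequence, while $\bar v_a=\bar v_b=1$. The convergence to $\bar v$ used in the proof in [1] therefore fails here under every scaling of $v$.

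Taking $m=\lfloor n_f/2\rfloor$ and $m'=\lceil n_f/2\rceil$ gives a failure at $\delta=\lfloor n_f/2\rfloor-1$ for every $n_f\ge16$. For $n_f\ge296$, these graphs also satisfy $\delta\ge147>8r/\epsilon$. Hence the bound $\lfloor n_f/2\rfloor$ in Theorem 1 is best possible. We make no such claim for the constant $8$.

Lastly, consider the ten-node network of [1, Section V]. It has $r=3$ and $\delta=3$, so it does not meet the bound $\delta>8r/\epsilon$, but Lemma 1 covers it directly. The values reported there give $\epsilon\approx0.2$ and $\eta\approx1-0.3232/0.3501\approx0.077$, so $2\eta<\epsilon$.

## VI. CONCLUSIONS

For connected graphs with nonadjacent leaders and positive margin, separation follows from two observations. Each leader entry is a known fraction of the average of its neighbors, and the differences across any level cut sum to at most $r$. These give the theorem of [1] under the explicit conditions $\delta\ge\lfloor n_f/2\rfloor$ and $\delta>8r/\epsilon$. Below the first bound, a bottleneck among the followers can lift a leader above a follower, so further information, such as the spectral condition of Remark 3, is needed.

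Natural next steps are to find the best replacement for $8r/\epsilon$, and to bound the observation time needed for measured relative tempos to resolve the gap in Corollary 1.
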